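# PENALIZED LIKELIHOOD HAZARD ESTIMATION: A SHORT PROOF OF THE CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gu (1996) obtained convergence rates for the penalized likelihood estimate of a log hazard, and for a computable adaptive estimate, from left-truncated and right-censored data with a covariate. The theorem assumes a growth rate for the eigenvalues of the penalty, bounded fourth moments of the eigenfunctions, and two-sided bounds on the ratio of the estimated to the true hazard. A short proof is given under the same conditions, two of them relaxed. It consists of one second moment bound and one score equation, and it covers both estimates at once. No linear approximation is constructed, and the two estimates are never compared with each other.

*Key words and phrases:* Céa's lemma, convergence rate, counting process, hazard, interpolation, reproducing kernel.

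## 1. Introduction

In a follow-up study, a subject with covariate $U_i$ comes under observation at time $Z_i$ and leaves at time $X_i>Z_i$, by failure ($\delta_i=1$) or by censoring ($\delta_i=0$). Given $n$ independent copies of $(Z,X,\delta,U)$, the log hazard $\eta_0(t,u)$ may be estimated by minimizing

$$
L(\eta)=-\frac1n\sum_{i=1}^n\Big\{\delta_i\eta(X_i,U_i)-\int_{Z_i}^{X_i}e^{\eta(t,U_i)}dt\Big\}+\frac\lambda2J(\eta), \tag{1.1}
$$

where $J$ is a quadratic roughness penalty and $\lambda>0$. Gu (1996) studied a minimizer $\hat\eta$ in a Hilbert space $\mathcal H$, and a minimizer $\hat\eta_n$ in a finite dimensional subspace $\mathcal H_n$ determined by the observed failures. The main result of that paper, its Theorems 4.3 and 4.6, says that under four assumptions both estimates have squared error $O_p(n^{-1}\lambda^{-1/r}+\lambda)$ as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. Here $r>1$ is the growth exponent of the eigenvalues of $J$.

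The original proof follows Gu and Qiu (1993). It passes from $\eta_0$ to a linear approximation of $\hat\eta$, then to $\hat\eta$, then to the projection of $\hat\eta$ onto $\mathcal H_n$, and finally to $\hat\eta_n$, with a theorem for each of the four steps. The same route is taken in Gu (2013, Chapter 9), and for partial likelihood in Du, Ma and Liang (2010).

Other methods are available for neighboring problems. Huang and Su (2021) treat hazard estimates in spline spaces with prescribed knots, using convexity and a population version of the estimate. Underwood et al. (2025) treat penalized partial likelihood with a bounded kernel. Subspaces spanned by kernel functions at sampled points are analyzed by Rudi, Camoriano and Rosasco (2015) for least squares, and by Marteau-Ferey, Bach and Rudi (2019) for generalized self-concordant losses, again with bounded kernels. These results do not contain Gu's theorem.

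In this article the four steps are replaced by one. Let $\eta^*$ be the projection of the *true* log hazard onto $\mathcal H_n$. It interpolates $\eta_0$ at the failures, which forces it to be close to $\eta_0$. At either estimate, the derivative of (1.1) in the direction of $\eta^*$ vanishes, and this one equation bounds the error.

The ingredients have precedents. The score equation is used as in the lemma of Céa (1964) on Galerkin approximation, which Filipovic and Tissot-Daguette (2026) apply to kernel subspaces in a quadratic problem. Projection of the true function occurs in Rudi et al. (2015), and direct estimates in a $\lambda$-dependent norm are familiar from spline regression (Eggermont and LaRiccia (2009)). The Cauchy-Schwarz computation of §3.1, and the use of functions that vanish at the failures, come from (4.6), (4.14) and Lemma 4.1 of Gu (1996). All that is needed of these ideas is proved below. The main proof quotes only the spectral theorem and the first two moments of a counting process martingale.

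Section 2 fixes the setting and the assumptions. Section 3 contains the proof, with its probabilistic part in §3.1 and its deterministic part in §3.2. Section 4 is a supplement showing that the two technical assumptions can be dropped in standard spline models when the failure density is bounded away from zero and infinity. Section 5 closes with remarks.

## 2. Formulation and Preliminaries

### 2.1. The estimates

The setting is that of Gu (1996). Time ranges over an interval $\mathcal T$ containing every $[Z_i,X_i]$, and $U$ has density $m$ on $\mathcal U$. Put $\tilde S(t,u)=\mathrm{Prob}(Z<t\le X\mid U=u)$ and $\mathcal X=\{(t,u):\tilde S(t,u)>0\}$.

The Hilbert space $\mathcal H$ contains $\eta_0$. Its members are measurable functions on $\mathcal T\times\mathcal U$ that are continuous in $t$, and evaluation at each point of $\mathcal X$ is a continuous functional. The penalty has a finite dimensional null space $J_\perp$ and is the square norm of $\mathcal H\ominus J_\perp$, whose reproducing kernel is $R_J$. The adaptive space is

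$$
\mathcal H_n=J_\perp\oplus\mathrm{span}\{R_J((X_i,U_i),\cdot):\delta_i=1\}.
$$

Throughout, $\tilde\eta$ denotes any minimizer of (1.1) in a linear space $\mathcal G$ with $\mathcal H_n\subseteq\mathcal G\subseteq\mathcal H$. The two extreme choices give $\hat\eta_n$ and $\hat\eta$. As in the original theorem, a minimizer is supposed to exist but need not be unique.

### 2.2. Martingale moments

Define measures $N_i$, $A_i$ and $\mu$ through their integrals,

$$
N_i(f)=\delta_if(X_i,U_i),\qquad A_i(f)=\int_{Z_i}^{X_i}(fe^{\eta_0})(t,U_i)\,dt,\qquad \mu(f)=\int_{\mathcal U}\int_{\mathcal T}fe^{\eta_0}\tilde Sm.
$$

Let $N=n^{-1}\sum_iN_i$, $A=n^{-1}\sum_iA_i$ and $M=N-A$. In this notation

$$
L(\eta)=-N(\eta)+A(e^{\eta-\eta_0})+\tfrac\lambda2J(\eta). \tag{2.1}
$$

Truncation and censoring are assumed independent, so that $A_i$ is the compensator of $N_i$. The standard moment formulas (Fleming and Harrington (1991), Chapter 2) state that, for deterministic $f\in L_2(\mu)$,

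$$
EN_i(f)=EA_i(f)=\mu(f),\qquad E\{N_i(f)-A_i(f)\}^2=\mu(f^2).
$$

In particular $\mu(1)\le1$, and almost surely $N$ and $A$ are finite measures carried by $\mathcal X$. A subject fails at most once, so $N_i(f)^2=N_i(f^2)$ and $\mathrm{Var}\,N_i(f)\le\mu(f^2)$. Averaging over independent subjects gives

$$
E\{W(f)^2\}\le\mu(f^2)/n\qquad\text{for }W=N-\mu\text{ and for }W=M. \tag{2.2}
$$

Errors are measured by the quadratic form $V(h)=\mu(h^2)$ and by the symmetrized Kullback-Leibler divergence

$$
\mathrm{SKL}(\eta_0,\eta)=\mu\{(e^{\eta-\eta_0}-1)(\eta-\eta_0)\}.
$$

### 2.3. Assumptions

As in Gu (1996), $V$ is taken to be finite and to define a metric on $\mathcal H$. Then $V+J$ is equivalent to the square norm of $\mathcal H$, because $V$ is bounded by the closed graph theorem and is definite on $J_\perp$.

**Assumption A.1** (complete continuity). For each $\epsilon>0$, $V\le\epsilon J$ on some subspace of finite codimension.

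By the spectral theorem (Weinberger (1974), Theorem 3.1, p. 52), $\mathcal H$ then has a basis $\{\phi_\nu\}$ that is orthonormal for $V$ and orthogonal for $J$. Expansions in this basis converge in $\mathcal H$, hence pointwise on $\mathcal X$. Write $\rho_\nu=J(\phi_\nu)$.

**Assumption A.2.** For some $r>1$ and $\beta>0$, $\rho_\nu\ge\beta\nu^r$ for all large $\nu$.

**Assumption A.3.** There are constants $0<c_1\le1\le c_2<\infty$ such that, with probability tending to one, $c_1\le e^{\tilde\eta-\eta_0}\le c_2$ on $\mathcal X$.

**Assumption A.4.** There is $c_3<\infty$ such that $\mu(\phi_\nu^2\phi_\kappa^2)\le c_3$ for all $\nu,\kappa$.

Each of these follows from the assumption with the same number in Gu (1996), where A.3 is extended to $\hat\eta_n$ in §4.3. The original A.3 also covers the intermediate approximations, and the original A.4 also bounds $\mu(\phi_\nu^2\phi_\kappa^2e^{\eta_0})$.

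The analysis uses the norm given by $\|h\|^2=V(h)+\lambda J(h)$, for which $\psi_\nu=(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$ is an orthonormal basis. Put $K=\sum_\nu\psi_\nu^2$. By A.2,

$$
\mu(K)=\sum_\nu\frac1{1+\lambda\rho_\nu}\le O(1)+\int_0^\infty\frac{dx}{1+\lambda\beta x^r},
$$

and by A.4, $\mu(K^2)\le c_3\,\mu(K)^2$. Hence, as $\lambda\to0$,

$$
\mu(K^k)=O(\lambda^{-k/r}),\qquad k=1,2. \tag{2.3}
$$

This is the only use of A.2 and A.4.

## 3. Asymptotic Theory

### 3.1. A second moment bound

**Lemma 3.1.** *Under* A.1 *and* (2.3), *for* $W=N-\mu$ *or* $W=M$,

$$
E\sup_{\|h\|\le1}W(h^k)^2\le\mu(K^k)/n,\qquad k=1,2.
$$

**Proof.** Write $h=\sum_\nu a_\nu\psi_\nu$ with $\sum_\nu a_\nu^2\le1$. The partial sums are bounded by $K^{1/2}$, and almost surely $K$ is integrable under the finite measure $N+A+\mu$. So $h$ and $h^2$ may be integrated term by term, and the Cauchy-Schwarz inequality gives

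$$
W(h)^2\le\sum_\nu W(\psi_\nu)^2,\qquad W(h^2)^2\le\sum_{\nu,\kappa}W(\psi_\nu\psi_\kappa)^2.
$$

The right sides do not involve $h$. By (2.2), their means are at most $\mu(K)/n$ and $\mu(K^2)/n$. ∎

Let $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. The case $k=1$ gives

$$
\xi:=\sup_{\|h\|\le1}|M(h)|=O_p(n^{-1/2}\lambda^{-1/(2r)}). \tag{3.1}
$$

The case $k=2$ shows that $(N-\mu)(h^2)$ and $M(h^2)$ are $O_p(n^{-1/2}\lambda^{-1/r})=o_p(1)$, uniformly over $\|h\|\le1$. The same then holds for their difference $(A-\mu)(h^2)$. Thus, with probability tending to one,

$$
\tfrac12\|f\|^2\le Q(f^2)+\lambda J(f)\le\tfrac32\|f\|^2\qquad\text{for all }f\in\mathcal H\text{ and }Q=N,A. \tag{3.2}
$$

### 3.2. The score equation

Fix a sample for which (3.2) and the bounds in A.3 hold. With $b=\{\lambda J(\eta_0)\}^{1/2}$, the Cauchy-Schwarz inequality gives

$$
|\lambda J(\eta_0,f)|\le b\|f\|,\qquad f\in\mathcal H. \tag{3.3}
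$$

Let $\eta^*$ be the orthogonal projection of $\eta_0$ onto $\mathcal H_n$ in the original inner product of $\mathcal H$, and put $d=\eta_0-\eta^*$. Then $d\in\mathcal H\ominus J_\perp$, and $J(f,d)=0$ for all $f\in\mathcal H_n$. Taking $f=R_J((X_i,U_i),\cdot)$ shows that $d$ vanishes at every failure, so $N(d^2)=0$. Taking $f=\eta^*$ shows that $J(d)=J(\eta_0,d)$. By (3.2) with $Q=N$,

$$
\tfrac12\|d\|^2\le\lambda J(d)=\lambda J(\eta_0,d)\le b\|d\|,\qquad\text{so}\qquad\|d\|\le2b. \tag{3.4}
$$

Now put $h=\tilde\eta-\eta_0$ and $g=\tilde\eta-\eta^*=h+d$. Since $g\in\mathcal G$, the function $s\mapsto L(\tilde\eta+sg)$ has a minimum at $s=0$. The functions involved are continuous on each $[Z_i,X_i]$, so (2.1) may be differentiated under the integral sign, giving

$$
-N(g)+A(e^hg)+\lambda J(\tilde\eta,g)=0. \tag{3.5}
$$

Write $e^h=1+wh$, where $w=\int_0^1e^{sh}ds$ lies in $[c_1,c_2]$ on $\mathcal X$ by A.3. Define the symmetric bilinear form

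$$
B(f_1,f_2)=A(wf_1f_2)+\lambda J(f_1,f_2).
$$

By (3.2) with $Q=A$, one has $\frac12c_1\|f\|^2\le B(f,f)\le\frac32c_2\|f\|^2$. Equation (3.5) reads $B(h,g)=M(g)-\lambda J(\eta_0,g)$. Hence, by (3.1), (3.3) and the Cauchy-Schwarz inequality for $B$,

$$
\tfrac12c_1\|g\|^2\le B(g,g)=B(h,g)+B(d,g)\le\big(\xi+b+\tfrac32c_2\|d\|\big)\|g\|.
$$

Together with (3.4), this yields

$$
\|\tilde\eta-\eta_0\|\le\|g\|+\|d\|\le(2\xi+10c_2b)/c_1. \tag{3.6}
$$

Finally, $\mathrm{SKL}(\eta_0,\tilde\eta)=\mu(wh^2)\le c_2\|h\|^2$. Since $\xi^2=O_p(n^{-1}\lambda^{-1/r})$ and $b^2=\lambda J(\eta_0)$, the main result is established.

**Theorem 3.1.** *Let* $\tilde\eta$ *be* $\hat\eta$, $\hat\eta_n$, *or a minimizer of* (1.1) *in any linear space between* $\mathcal H_n$ *and* $\mathcal H$. *If* A.1–A.4 *hold,* $\lambda\to0$ *and* $n\lambda^{2/r}\to\infty$, *then each of*

$$
V(\tilde\eta-\eta_0),\qquad\lambda J(\tilde\eta-\eta_0),\qquad\mathrm{SKL}(\eta_0,\tilde\eta)
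$$

*is* $O_p(n^{-1}\lambda^{-1/r}+\lambda)$.

The cases $\mathcal G=\mathcal H$ and $\mathcal G=\mathcal H_n$ give Theorems 4.3 and 4.6 of Gu (1996).

## 4. Examples

This section is not needed for Theorem 3.1. Gu (1996) assumed A.3 and A.4 in the examples, and the bound (3.6) offers a way to avoid doing so. The argument is the usual localization by convexity, as in Huang and Su (2021).

Assume A.1, and suppose that for some $r>1$ and $c<\infty$,

$$
\sup_{\mathcal X}f^2\le c\,V(f)^{1-1/r}\{V(f)+J(f)\}^{1/r},\qquad f\in\mathcal H. \tag{4.1}
$$

For $\lambda\le1$ the right side is at most $c\lambda^{-1/r}\|f\|^2$. Therefore $K(x)=\sup_{\|f\|\le1}f(x)^2\le c\lambda^{-1/r}$ on $\mathcal X$. This gives (2.3), and with it (3.1), (3.2) and (3.4).

To obtain A.3, fix a sample satisfying (3.2). For $0\le s\le1$ put

$$
\eta_{(s)}=\eta^*+s(\tilde\eta-\eta^*),\qquad\gamma(s)=\sup_{\mathcal X}|\eta_{(s)}-\eta_0|.
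$$

With $\eta_{(s)}$ in place of $\tilde\eta$ throughout §3.2, the left side of (3.5) equals $s\,dL(\eta_{(s)})/ds$. This is nonpositive, because $L(\eta_{(s)})$ is convex in $s$ and smallest at $s=1$. The derivation of (3.6) needs only this inequality. Taking $c_1=1/2$ and $c_2=2$ there shows that

$$
\gamma(s)\le\log2\quad\text{implies}\quad\gamma(s)\le\epsilon_n:=(c\lambda^{-1/r})^{1/2}(4\xi+40b).
$$

Also $\gamma(0)\le\epsilon_n$ by (3.4), and $\epsilon_n^2=O_p(n^{-1}\lambda^{-2/r}+\lambda^{1-1/r})=o_p(1)$. When $\epsilon_n<\log2$, the continuous function $\gamma$ starts below $\log2$ and cannot take that value. Hence $\gamma(1)<\log2$, which is A.3.

**Theorem 4.1.** *If* A.1 *and* (4.1) *hold,* $\lambda\to0$ *and* $n\lambda^{2/r}\to\infty$, *then the conclusion of Theorem* 3.1 *holds without assuming* A.2–A.4.

In the two examples below, $\mathcal T=[0,1]$, and $e^{\eta_0}\tilde Sm$ is assumed bounded away from zero and infinity almost everywhere. Then $V$ is equivalent to the square $L_2$ norm, and A.1 holds because $\mathcal H$ is compactly embedded in $L_2$.

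**Example 1.** *Finite* $\mathcal U$. Let $\mathcal H$ consist of the functions that lie in the Sobolev space $W_2^2[0,1]$ for each $u$, with $J(f)$ equivalent to $\sum_u\int_0^1\ddot f(t,u)^2dt$. The Gagliardo-Nirenberg inequality $\sup|f|\le C\|f\|_{L_2}^{3/4}\|f\|_{W_2^2}^{1/4}$ (Nirenberg (1959)), applied at each $u$, gives (4.1) with $r=4$. For $\lambda\asymp n^{-4/5}$, both estimates have squared error $O_p(n^{-4/5})$.

**Example 2.** $\mathcal U=[0,1]$. Let $\mathcal H=W_2^2[0,1]\otimes W_2^2[0,1]$, with the tensor-product cubic spline penalty. Extend $f\in\mathcal H$ to the plane by applying in each variable an extension operator that is bounded on both $L_2$ and $W_2^2$. Let $F$ be the Fourier transform of the extension, and put $\tau(x,y)=(1+x^4)(1+y^4)$. For $1<r<4$ the function $\tau^{-1/r}$ is integrable, so the Cauchy-Schwarz and Hölder inequalities give

$$
\Big(\int|F|\Big)^2\le C\int\tau^{1/r}|F|^2\le C\Big(\int|F|^2\Big)^{1-1/r}\Big(\int\tau|F|^2\Big)^{1/r}.
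$$

By Fourier inversion and Plancherel's identity, (4.1) follows. For $\lambda\asymp n^{-r/(r+1)}$, both estimates have squared error $O_p(n^{-r/(r+1)})$.

## 5. Remarks

Three features account for the brevity of Section 3. First, the weight $w$ turns the score equation into an exact linear identity for the error, so there is no linear approximation to analyze and no remainder to control. Second, $\eta^*$ enters only as a direction of differentiation. It is never exponentiated, so it needs no bound of the type A.3, and $\hat\eta_n$ can be treated without reference to $\hat\eta$. Third, the at-risk measure is controlled through $A=N-M$. Gu (1996) uses this identity in the opposite direction, which calls for a separate variance calculation for $A$ and for the extra moment in the original A.4.

The proof also yields the later refinements of the theorem (Du and Gu (2006); Gu (2013), Chapter 9). Suppose that $\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2<\infty$ for some $p\in[1,2]$. Since $x^2/(1+x)\le x^p$ for $x\ge0$, (3.3) holds with

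$$
b^2=\sum_\nu\frac{(\lambda\rho_\nu)^2}{1+\lambda\rho_\nu}V(\eta_0,\phi_\nu)^2=O(\lambda^p).
$$

Suppose also that $\mathcal H_n$ is built from the failures among only $q$ of the subjects, selected independently of the data. Then (3.4) uses the failure measure of those subjects, to which Lemma 3.1 applies with $q$ in place of $n$. Nothing else changes. Under A.1–A.4, as $\lambda\to0$ and $q\lambda^{2/r}\to\infty$, the rate in Theorem 3.1 becomes $O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$.
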